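# Hausdorff Dimension of Neural Network Fractal Functions: The Critical Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling factor $\alpha$ of a neural network $\alpha$-fractal function on $N$ equal subintervals is meant to give its graph the dimension $D=2+\log_N\alpha$. This paper determines how regular the data must be for this to hold for Hausdorff dimension. Suppose that the target and the activation have modulus of continuity $O(t\log^p(1/t))$. If $p<1$, then either the fractal function has the same modulus, or its graph has Hausdorff dimension $D$ over every set of positive measure. For every $p>1$ this is false, and when $\alpha<N^{-1/2}$ it fails even for the whole graph. Thus the Ren–Shen dichotomy for Weierstrass-type functions breaks down at log-Lipschitz regularity, and it does not extend to Hölder generators. For fractal functions built from discrete values with scaling factors in $(1/N,1)$, Hausdorff and box dimension agree for all data and all Lipschitz activations if and only if the scaling factors are equal.

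## 1 Introduction

Fractal interpolation functions (FIFs) were introduced by Barnsley [5] to model irregular data, and Navascués [14] used them to attach a family of $\alpha$-fractal functions to any continuous target $f$. Bhat, Khan and Mursaleen [6] took the neural network operator $S_{n,\rho}$ of Qian and Yu [16] as base function. They obtained approximants $f_n^\alpha$, and also approximants $f_{n,N}^\alpha$ that use only finitely many values of $f$. The attraction of these approximants is that their dimension can be tuned through $\alpha$. In support of this, [6] quotes a box dimension formula for Hölder data from [1]. Box dimension, however, records only the size of oscillations. Whether the graph really has the prescribed Hausdorff dimension is a finer question.

For a uniform partition and a constant scaling factor, $f_n^\alpha-S_{n,\rho}f$ is the Weierstrass-type function
$$W(x)=\sum_{k\ge0}\alpha^k\phi(N^kx),$$
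where the generator $\phi$ is the periodic extension of $f-S_{n,\rho}f$. For Lipschitz $\phi$, Hu and Lau [10] showed that $W$ is Lipschitz or has a graph of box dimension $D=2+\log_N\alpha$. The Hausdorff dimension was found for the cosine in [2, 18], and for Takagi functions and classes of affine FIFs in [3, 4]. Ren and Shen [17] proved that for analytic $\phi$, either $W$ is analytic or its graph has Hausdorff dimension $D$. Li, Pan, Tong and Xu [11] extended this dichotomy to $\phi\in C^r$, $r>1$, and Liu [12] treated analytic $\phi$ with real bases. In the other direction, Hausdorff dimension can be smaller than box dimension for self-affine carpets [13] and for the discontinuous Rademacher generator [15].

The framework of [6] allows Hölder targets and arbitrary monotone activations, so it lies between these two groups of results. We locate the transition. Let $\Lambda_p$ be the class of functions with modulus of continuity $O(t\log^p(1/t))$, and let $1/N<\alpha<1$.

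1. If $p<1$, a FIF with data in $\Lambda_p$ either belongs to $\Lambda_p$ or has a graph of Hausdorff dimension $D$ over every set of positive measure (Theorem 3.2).
2. If $p>1$, some $f\in\Lambda_p$ gives a graph of box dimension $D$ whose Hausdorff dimension over a set of full measure is as close to $1$ as we wish. If $\alpha<N^{-1/2}$, the whole graph has Hausdorff dimension less than $D$ (Theorem 4.1).
3. For the discrete scheme, a monotone Hölder activation can lower the Hausdorff dimension of the whole graph for every $\alpha$. If the scaling factors are unequal, a Lipschitz activation can do so (Theorem 5.1).

The exponent $1$ has the following origin. A nonconstant function in $\Lambda_p$ keeps a nonzero slope through $k$ successive scales on a set of measure at least about $k^{-p}$. So the expected number of earlier terms of the series that are still varying at a given scale can be finite only when $\sum k^{-p}<\infty$.

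The proof of (1) uses Hochman's inverse theorem [8], in the spirit of [3, 17], and local entropy averages [9]. The comparison of two projections follows an idea of Wu [19], also used in [11]. The new ingredient is a moment argument showing that rare persistent slopes already force full dimension. The construction for (2) is independent of this proof.

We use the activations of [16, 6].

**Definition 1.1.** For $m>0$, the class $\mathcal A(m)$ consists of the nondecreasing functions $\rho$ that equal $0$ on $(-\infty,-m]$ and $1$ on $[m,\infty)$. With $\xi(x)=\rho(x+m)-\rho(x-m)$, put
$$S_{n,\rho}f(x)=\sum_{k=0}^nf(k/n)\,\xi\big(2m(nx-k)\big),\qquad x\in[0,1].$$

We always take $\rho$ continuous and write $\varrho(s)=\rho(m(2s-1))$. Then $\varrho$ can be any continuous distribution function on $[0,1]$, and on $[k/n,(k+1)/n]$,
$$S_{n,\rho}f(x)=f(\tfrac kn)+\big(f(\tfrac{k+1}n)-f(\tfrac kn)\big)\varrho(nx-k).\tag{1.1}$$

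## 2 Fractal Interpolation

Fix $N\ge2$. For a digit $i\in\{0,\dots,N-1\}$ let $L_i(x)=(x+i)/N$. For a word $w=w_1\cdots w_k$ let $L_w=L_{w_1}\circ\dots\circ L_{w_k}$, and call $I_w=L_w[0,1]$ a *cell* of depth $|w|=k$. We write $Tx=Nx\bmod1$, and $x|_k$ for the first $k$ digits of $x\in[0,1)$. Lebesgue measure is denoted by $|E|$. The graph of $g$ over $E$ is $G(g,E)$, and $G(g)=G(g,[0,1])$.

For $p\ge0$, a function $u$ on $[0,1]$ lies in $\Lambda_p$ exactly when
$$[u]_p:=\sup_wN^{|w|}(|w|+1)^{-p}\operatorname{osc}(u,I_w)<\infty .$$
Thus $\Lambda_0$ is the Lipschitz class, and functions in $\Lambda_p$ are Hölder of every exponent below $1$.

A FIF with scaling factors $\alpha_i\in(0,1)$ is a continuous function $g$ on $[0,1]$ such that
$$g\circ L_i=\alpha_ig+\wp_i,\qquad 0\le i<N.\tag{2.1}$$
The function $W$ corresponds to $\wp_i=\phi\circ L_i$. The functions $f_n^\alpha$ and $f_{n,N}^\alpha$ of [6] correspond, respectively, to
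$$\wp_i=f\circ L_i-\alpha_iS_{n,\rho}f,\qquad \wp_i=(S_{N,\rho}f)\circ L_i-\alpha_iS_{n,\rho}f .$$

Put $\alpha_w=\alpha_{w_1}\cdots\alpha_{w_k}$, $\kappa=\sum_i\alpha_i$ and $F_w=\alpha_w^{-1}\big(g\circ L_w-g(L_w0)\big)$. By (2.1),
$$F_{iw}-F_w=\alpha_{iw}^{-1}\big(\wp_i\circ L_w-\wp_i(L_w0)\big).\tag{2.2}$$
We need only the following standard fact about box dimension.

**Lemma 2.1.** *Let the $\wp_i$ be Hölder of exponent $\lambda\le1$, and let $\alpha_i>N^{-\lambda}$ for all $i$. Then $\operatorname{osc}(g,I_w)\le C\alpha_w$, so the graph over a cell $I_w$ of depth $\ell$ is covered by $C\alpha_wN^\ell$ squares of side $N^{-\ell}$. If also $\inf_{k\ge1}\|F_{1^k}\|_\infty>0$, then $\dim_BG(g)=1+\log_N\kappa$.*

*Proof.* By (2.2), $\|F_{wv}-F_v\|_\infty\le C\gamma^{|v|}$ for some $\gamma<1$. Hence the $F_w$ are uniformly bounded, which gives the first claim. Under the extra assumption, a large fixed $k$ makes $\|F_{w1^k}\|_\infty$ bounded below, uniformly in $w$. Then $\sum_{|w|=\ell}\operatorname{osc}(g,I_w)\asymp\kappa^\ell$. ∎

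In Sections 3 and 4, all scaling factors equal $\alpha=N^{-\mu}$ with $0<\mu<1$, so that $D=2-\mu$.

## 3 Neural network $\alpha$-fractal functions below the critical modulus

In this section we prove the dichotomy for $\wp_i\in\Lambda_p$ with $p<1$.

Since $[u\circ L_w]_p\le N^{-|w|}(|w|+1)^p[u]_p$, (2.2) gives $[F_{iw}-F_w]_p\le C\gamma^{|w|}$ for some $\gamma<1$. A *past* is a finite or left-infinite word. For an infinite past $\mathbf j$, let $F_{\mathbf j}$ be the limit of $F_w$ along its suffixes $w$. For every past $\mathbf j$ and word $u$,
$$F_{\mathbf j}\circ L_u=F_{\mathbf j}(L_u0)+\alpha^{|u|}F_{\mathbf ju},\qquad [F_{\mathbf ju}-F_u]_p\le C\gamma^{|u|},\qquad\|F_{\mathbf j}\|_\infty\le C.\tag{3.1}$$
Fix an integer $c_0$ with $\gamma^{c_0}\le\alpha$. The last $c_0m$ digits of $\mathbf j$ determine $F_{\mathbf j}$ up to $O(\alpha^m)$.

### 3.1 Entropy estimates

In this section logarithms are to base $1/\alpha$. For real $k\ge0$, a *$k$-interval* is a dyadic interval of length $2^{-\lceil k/\log2\rceil}\asymp\alpha^k$. For a random variable $X$, let $\langle X\rangle_k$ be the $k$-interval containing $X$, and put
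$$H_k(X\mid Y)=H(\langle X\rangle_k\mid Y),\qquad H_k^{k+m}(X\mid Y)=H(\langle X\rangle_{k+m}\mid\langle X\rangle_k,Y)\le m+O(1).$$
We use without comment that such entropies change by $O(1)$ under three operations: moving $X$ by $O(\alpha^k)$ inside $\langle X\rangle_k$; translating $X$ by a quantity on which we condition; and rescaling by a power of $\alpha$ with the corresponding shift of indices.

We need Hochman's theorem, with its conclusion averaged over components. In its statement, $k,r,m$ run over the dyadic scales, that is, the positive multiples of $\log2$.

**Theorem 3.1** ([8, Theorem 2.7]). *For every $\varepsilon>0$ and $r$ there is $c>0$ such that the following holds for all large $m$. Let $X,Y$ be independent with values in $[0,1]$, and suppose that $H_m(X+Y)<H_m(X)+cm$. Then all but a proportion $\varepsilon$ of the scales $k\le m$ satisfy*
$$H_k^{k+r}(X)>(1-\varepsilon)r\quad\text{or}\quad H_k^{k+r}(Y)<\varepsilon r .$$

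By rescaling, $[0,1]$ may be replaced with any fixed bounded interval.

Let $z$ be uniform on $[0,1]$, and let $\mathbf J$ be an independent infinite past with independent uniform digits. Define
$$a_m=H_m(F_{\mathbf J}(z)\mid\mathbf J),\qquad\beta=\limsup_{m\to\infty}a_m/m\in[0,1].$$
Our goal is to prove $\beta=1$.

A *random profile* is a function $P=t+F_{\mathbf j}$, where the number $t$ and the past $\mathbf j$ are random and independent of $(z,\mathbf J)$. For an integer $k\ge c_0m$, put $u=z|_k$ and $z'=T^kz$. By (3.1),
$$P(z)=P(L_u0)+\alpha^kF_u(z')+O(\alpha^{k+m}),\tag{3.2}$$
and $F_u$ may be replaced here by $F_{\mathbf Ju}$. The pair $(\mathbf Ju,z')$ has the law of $(\mathbf J,z)$. Conditioning on $P$ and $\mathbf Ju$ therefore gives $H_k^{k+m}(P(z))\ge a_m-O(1)$. Cutting a long range of scales into pieces of length $m$, we obtain
$$H_k^{k+M}(P(z))\ge\beta M-o(M)\qquad(M\to\infty),\tag{3.3}$$
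uniformly in $k\ge0$ and $P$.

**Lemma 3.1.** *Suppose $\beta<1$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all large $M$ and all random profiles $P$,*
$$H_0^M(P(z))\ge\beta M+c_\varepsilon\big(H_0^M(P(z)\mid z)-\varepsilon M\big).$$

*Proof.* Assume $3\varepsilon<1-\beta$, and write $X=F_{\mathbf j}(z)$ for a fixed past $\mathbf j$. By (3.3) we can fix $r$ such that $H_k^{k+r}(X)\ge(\beta-\varepsilon^2)r$ for all $k$ and $\mathbf j$. Let $c$ be given by Theorem 3.1.

Call $\mathbf j$ good if $H_m(X)\le(\beta+\varepsilon^2/2)m$. By (3.3) and the definition of $\beta$, the past $\mathbf J$ is good with probability tending to $1$ as $m\to\infty$. The average of $H_k^{k+r}(X)/r$ over $k\le m$ is $H_m(X)/m+o(1)$. So for good $\mathbf j$ and large $m$, Markov's inequality shows that at most a proportion $\varepsilon$ of these scales satisfy $H_k^{k+r}(X)>(1-\varepsilon)r$.

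Let $Y$ be independent of $X$, with values in a unit interval. For good $\mathbf j$, Theorem 3.1 gives either $H_m(X+Y)\ge H_m(X)+cm$ or $H_m(Y)\le4\varepsilon m$. For every $\mathbf j$ we have $H_m(X+Y)\ge H_m(X)-O(1)$.

Now let $Y$ be any variable that is independent of $z$ given $\mathbf J$. Conditioning on $\langle Y\rangle_0$ and averaging, we get
$$H_0^m(Y+F_{\mathbf J}(z)\mid\mathbf J)\ge\beta m+c\big(H_0^m(Y\mid\mathbf J)-4\varepsilon m\big)-o(m).$$
Apply this to (3.2), with $(\mathbf Ju,z')$ in place of $(\mathbf J,z)$ and $Y=\alpha^{-k}P(L_u0)$. Since $F_u(z')$ is a function of $z$, (3.2) also gives
$$H_k^{k+m}(P(L_u0)\mid u)=H_k^{k+m}(P(z)\mid z)+O(1).$$
Hence, for a large fixed $m$ and all integers $k\ge c_0m$,
$$H_k^{k+m}(P(z))\ge\beta m+c\big(H_k^{k+m}(P(z)\mid z)-5\varepsilon m\big).$$
Summing over multiples $k$ of $m$ proves the lemma, with $6\varepsilon$ in place of $\varepsilon$. ∎

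**Lemma 3.2.** *Let $y$ be uniform on a set $E\subset[0,1]$ with $|E|\ge\ell^{-2}$. Put $X=F_{\mathbf j}(y)$ and $X'=F_{\mathbf j'}(y)$. The following hold uniformly in $E$ and in the pasts $\mathbf j,\mathbf j'$.*

*(i) $H_\ell(X)\ge\beta\ell-o(\ell)$.*

*(ii) If $\beta<1$, there is $\delta>0$ such that, for large $\ell$,*
$$H_\ell(X),\,H_\ell(X')\le(\beta+\delta)\ell\quad\Longrightarrow\quad H_\ell(X-X')\le(1-\delta)\ell .$$

*Proof.* Fix a large $M$, and let $k$ run over the multiples of $M$ in $[c_0M,\ell-M]$. Put $u=y|_k$, $t=F_{\mathbf j}(L_u0)$ and $P_k=\alpha^{-k}t+F_{\mathbf ju}$. Then $P_k$ is a random profile and $X=\alpha^kP_k(T^ky)$. Define $t'$ and $P_k'$ in the same way from $\mathbf j'$.

The law of $y$ has relative entropy $O(\log\ell)$ with respect to Lebesgue measure. Let $\tau_k$ be the mean total variation distance between the uniform law and the law, given $u$, of the next $M$ digits of $y$. The chain rule and Pinsker's inequality give $\sum_k\tau_k^2=O(\log\ell)$, so $\sum_k\tau_k=o(\ell)$. Coupling these digits with those of a uniform $z$ independent of $u$, we find
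$$H_k^{k+M}(X)=H_0^M(P_k(z))+O(1+M\tau_k).$$
Summing and using (3.3) proves (i), since $M$ is arbitrary.

For (ii), fix $\varepsilon>0$ and put $e_k=H_0^M(P_k(z)\mid z)$ and $e_k'=H_0^M(P_k'(z)\mid z)$. For large $M$ and then large $\ell$, Lemma 3.1 and the hypothesis give
$$\sum_ke_k,\ \sum_ke_k'\le(2\varepsilon+\delta/c_\varepsilon)\ell .$$
By (3.1), $\alpha^k(P_k-P_k')=t-t'+O(\alpha^{k+M})$ on all of $[0,1]$. Also $\alpha^kP_k=t+O(\alpha^k)$ and $\alpha^kP_k'=t'+O(\alpha^k)$. As $z$ is independent of $(t,t')$,
$$H_{k+M}(X-X'\mid\langle X\rangle_k,\langle X'\rangle_k)=H_{k+M}(t-t'\mid\langle t\rangle_k,\langle t'\rangle_k,z)+O(1)\le e_k+e_k'+O(1).$$
Consequently
$$H\big(\langle X\rangle_{k+M},\langle X'\rangle_{k+M}\mid\langle X\rangle_k,\langle X'\rangle_k\big)\le H_k^{k+M}(X)+e_k+e_k'+O(1).$$
Summing over $k$ gives $H_\ell(X-X')\le(\beta+\delta+5\varepsilon+2\delta/c_\varepsilon)\ell$. Choose $\varepsilon$, and then $\delta$, small. ∎

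### 3.2 Persistent slopes and the dichotomy

**Lemma 3.3.** *Let $[h]_p\le C$ and $|h(1)-h(0)|\ge c>0$. There are sets $E_\ell(h)=E_\ell(-h)$, decreasing in $\ell$ and determined by the first $\ell$ digits, such that*
$$|E_\ell(h)|\ge c'(\ell+1)^{-p},\qquad|\{y\in E_\ell(h):h(y)\in J\}|\le C'\alpha^\ell$$
*for every $\ell$-interval $J$. The constants $c',C'>0$ do not depend on $h$.*

*Proof.* Choose the sign so that $h(1)>h(0)$. Let $h^*(x)=\max_{[0,x]}h$, and let $\sigma$ be the Stieltjes measure of $h^*$. Its total mass is at least $c$, and $\sigma(I)\le\operatorname{osc}(h,I)$ for every cell $I$. Put
$$E_\ell(h)=\{y:\ \sigma(I_{y|_k})\ge\tfrac c2N^{-k}\text{ for all }k\le\ell\}.$$
The complement is a union of non-overlapping cells with $\sigma(I)<\frac c2|I|$, so $\sigma(E_\ell(h))\ge c/2$. Every cell of depth $\ell$ has $\sigma(I)\le C(\ell+1)^p|I|$. This proves the first bound.

For the depth-$\ell$ cells $I$ of $E_\ell(h)$, the intervals $h^*(I)$ do not overlap and have length at least $\frac c2|I|$. Each lies in $h(I)$, whose diameter is $O(\alpha^\ell)$. This proves the second bound. ∎

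We also use the Burkholder–Rosenthal inequality [7] in the following form. For $r\ge2$ and finitely many bounded nonnegative variables $Y_i$ adapted to a filtration $(\mathcal G_i)$,
$$\Big\|\sum Y_i\Big\|_r\le C_r\Big(\sum\|Y_i\|_r^r\Big)^{1/r}+C_r\Big\|\sum\mathbb E[Y_i\mid\mathcal G_{i-1}]\Big\|_r.\tag{3.4}$$
It follows by applying $(s+y)^r-s^r\le C(s^{r-1}y+y^r)$ to the partial sums, taking conditional expectations, and using Hölder's inequality.

**Theorem 3.2.** *Let $1/N<\alpha<1$ and $0\le p<1$. Let $g$ satisfy (2.1) with $\alpha_i=\alpha$ and $\wp_i\in\Lambda_p$. Then exactly one of the following holds:*

*(i) $g\in\Lambda_p$, so that its graph has Hausdorff and box dimension $1$;*

*(ii) $\dim_HG(g,E)=\dim_BG(g)=2+\log_N\alpha$ for every Borel set $E\subset[0,1]$ with $|E|>0$.*

*Proof.* Assume $g\notin\Lambda_p$.

*Step 1: two distinguished words.* For infinite pasts, (3.1) gives $F_{\mathbf j}(1)=\alpha\sum_iF_{\mathbf ji}(1)$. Suppose that $F_{\mathbf j}(1)$ does not depend on $\mathbf j$. Then it is zero, because $N\alpha\ne1$. So $F_{\mathbf j}$ has zero increment on every cell and vanishes identically. This gives $g-g(0)=F_\emptyset-F_{\mathbf j}\in\Lambda_p$, a contradiction.

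Taking long suffixes of two pasts with different values, we obtain words $u,v$ of equal length and $c>0$ such that
$$|F_{\mathbf ju}(1)-F_{\mathbf jv}(1)|\ge c\quad\text{for all }\mathbf j .$$
If a past $\mathbf j$ ends in $u$ or $v$, let $\mathbf j^*$ be obtained by exchanging these two endings. Lemma 3.3 applies uniformly to the functions $F_{\mathbf j}-F_{\mathbf j^*}$.

Let $(\omega_t)_{t\in\mathbb Z}$ be independent uniform digits. Put $\mathbf J_t=\cdots\omega_{t-1}\omega_t$ and $y_t=\sum_{k\ge1}\omega_{t+k}N^{-k}$, and let $\mathcal F_t$ be the $\sigma$-field generated by $\mathbf J_t$. Call $t$ *$\ell$-persistent* if $\mathbf J_t$ ends in $u$ or $v$ and
$$y_t\in E_\ell(F_{\mathbf J_t}-F_{\mathbf J_t^*}).$$
This event is $\mathcal F_{t+\ell}$-measurable and decreases with $\ell$.

Suppose, for a contradiction, that $\beta<1$. Take $\delta$ from Lemma 3.2(ii), and fix an integer $K\ge4/\delta$. Let $Z_m$ be the number of $Km$-persistent times in $\{1,\dots,m\}$. By Lemma 3.3,
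$$\mathbb EZ_m\ge c''m^{1-p}.\tag{3.5}$$

*Step 2: persistent times must cluster.* Put $\ell=Km$ and $\mathcal F=\mathcal F_{-c_0\ell}$. We claim that there are constants $\varepsilon_m\to0$ such that, for large $m$,
$$\mathbb E[Z_m\mid\mathcal F]\le1+\varepsilon_m\,\mathbb E[Z_m^2\mid\mathcal F]^{1/2}.\tag{3.6}$$

Consider the mass that the law of $F_{\mathbf J}(z)$, given $\mathbf J$, assigns to $\langle F_{\mathbf J}(z)\rangle_\ell$. Its negative logarithm is nonnegative and has mean $a_\ell\le\beta\ell+o(\ell)$. By Lemma 3.2(i), for each $\varepsilon>0$ it is at least $(\beta-\varepsilon)\ell$ with probability tending to $1$. After division by $\ell$, it therefore converges to $\beta$ in probability.

Thus there are sets $A(\mathbf j)$, each a union of at most $\alpha^{-(\beta+\delta/4)\ell}$ $\ell$-intervals, with $\mathbb P(F_{\mathbf J}(z)\notin A(\mathbf J))\to0$. Let $w$ consist of the last $c_0\ell$ digits of $\mathbf J_0$. By Fubini's theorem we can choose a deterministic past $\mathbf j_0$, depending on $m$, such that the event
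$$B=\{F_{\mathbf j_0w}(y_0)\notin A(\mathbf j_0w)\}$$
has probability tending to $0$. This event is independent of $\mathcal F$.

Outside $B$, the value $F_{\mathbf J_0}(y_0)$ is within $O(\alpha^\ell)$ of $A(\mathbf j_0w)$. By (3.1), it follows that outside $B$,
$$F_{\mathbf J_t}(y_t)\in A_t(\mathbf J_t)\qquad(1\le t\le m).$$
Here $A_t(\mathbf J_t)$ is determined by $t$ and $\mathbf J_t$, and the number of $\ell$-intervals it meets is at most $C\alpha^{-(\beta+\delta/4)\ell-m}\le\alpha^{-(\beta+\delta)\ell}$.

Fix $t$ and a past $\mathbf j$ ending in $u$ or $v$, and put $h=F_{\mathbf j}-F_{\mathbf j^*}$. The set
$$\{y\in E_\ell(h):\ F_{\mathbf j}(y)\in A_t(\mathbf j),\ F_{\mathbf j^*}(y)\in A_t(\mathbf j^*)\}$$
has measure less than $\ell^{-2}$. Otherwise, for $y$ uniform on it, Lemma 3.2(ii) would give $H_\ell(h(y))\le(1-\delta)\ell$, whereas Lemma 3.3 gives $H_\ell(h(y))\ge\ell-O(\log\ell)$.

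Replacing $\mathbf J_t$ by $\mathbf J_t^*$, with $y_t$ unchanged, preserves both the persistence of $t$ and the conditional law given $\mathcal F$. Hence
$$\mathbb P(t\text{ is }\ell\text{-persistent}\mid\mathcal F)\le2\,\mathbb P(t\text{ is }\ell\text{-persistent},\,B\mid\mathcal F)+\ell^{-2}.$$
Summing over $t$ and applying Cauchy–Schwarz gives (3.6), with $\varepsilon_m=2\mathbb P(B)^{1/2}$.

*Step 3: clustering at every scale is impossible.* Fix $r>2/(1-p)$ and an integer $Q\ge2$. By monotonicity of persistence, $Z_{Qm}\le\sum_{0\le i<Q}Z_m^{(i)}$, where $Z_m^{(i)}$ is $Z_m$ shifted in time by $im$. The variable $Z_m^{(i)}$ is $\mathcal F_{(i+1+K)m}$-measurable. By (3.6), its conditional expectation given $\mathcal F_{(i-c_0K)m}$ has $L^r$ norm at most $1+\varepsilon_m\|Z_m\|_r$.

Split the indices $i$ into residue classes modulo $1+K+c_0K$, and apply (3.4) to each class. With $C$ independent of $Q$ and $m$, we get
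$$\|Z_{Qm}\|_r\le C\big(Q^{1/r}+Q\varepsilon_m\big)\|Z_m\|_r+CQ .$$
Fix $Q$ with $Q^{1/r}\ge2C$. Then $\|Z_{Qm}\|_r\le Q^{2/r}\|Z_m\|_r+CQ$ for large $m$. So $\mathbb EZ_m=O(m^{2/r})$ along the powers of $Q$, contradicting (3.5). We conclude that $\beta=1$.

*Step 4: the dimension.* Lift Lebesgue measure to $G(g)$. Let $w=x|_k$ and $\ell=\lfloor k(1-\mu)/\mu\rfloor$, so that $\alpha^\ell\asymp(N\alpha)^{-k}$. The $N$-adic square of side $N^{-k}$ containing $(x,g(x))$ has mass at most
$$N^{-k}\,\big|\{z:\ |F_w(z)-F_w(T^kx)|\le(N\alpha)^{-k}\}\big| .$$
Fix $\varepsilon>0$. For each $w$, the values $F_w(T^kx)$ for which the second factor exceeds $\alpha^{(1-\varepsilon)\ell}$ lie in $O(\alpha^{-(1-\varepsilon)\ell})$ $\ell$-intervals. By Lemma 3.2(i), the corresponding points $x$ have total measure less than $\ell^{-2}$ for large $k$.

By Borel–Cantelli, for almost every $x$ the mass of the square is eventually at most $CN^{-k}(N\alpha)^{-(1-\varepsilon)k}$. The mass distribution principle gives $\dim_HG(g,E)\ge2-\mu$. Lemma 2.1 gives the matching bound for the upper box dimension. ∎

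**Corollary 3.1.** *Let $f,\varrho\in\Lambda_p$ with $p<1$, and suppose $f\ne S_{n,\rho}f$. Then $\dim_HG(f_n^\alpha)=2+\log_N\alpha$ for all $\alpha$ outside a discrete subset of $(1/N,1)$.*

*Proof.* We use the power series argument of [17]. Put $\phi=f-S_{n,\rho}f$, and let $\Delta_k(\mathbf j)$ be its increment over the cell given by the last $k$ digits of an infinite past $\mathbf j$. Since $f_n^\alpha=S_{n,\rho}f+W$, we have $F_{\mathbf j}(1)=\sum_{k\ge1}\alpha^{-k}\Delta_k(\mathbf j)$. This is analytic for $\alpha>1/N$. For a suitable $\mathbf j$ it is not identically zero, because $\phi$ is nonconstant. In case (i) of Theorem 3.2 it must vanish. ∎

## 4 Neural network $\alpha$-fractal functions above the critical modulus

In this section we fix $p>1$ and $n\ge1$, and construct a target $f\in\Lambda_p$ for which the dichotomy fails.

The target is assembled from singular staircases, with two aims. First, at most positions in the digit expansion of $x$, at most one staircase should be varying. This is where $p>1$ is needed. Second, later terms of the series should cancel every other group of digits in the value of each staircase. The cancelling terms are made continuous by inserting smaller staircases, which are then treated in the same way.

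### 4.1 Types and marks

Choose $\theta>1$ and an integer $R\ge1$ with $\theta^2/p+\theta^{-R-1}<1$. Further parameters are chosen in the order
$$\eta,\quad R',\quad M,\quad\varepsilon,\quad\delta,\quad i_0 .$$
Here $\eta,\varepsilon,\delta$ are small, and $R',M,i_0$ are large integers. Constants $C$ do not depend on $M,\varepsilon,\delta,i_0$.

Put $q_i=\lceil\theta^i\rceil$ and $s_i=\theta^{i+1}/(\theta-1)$. For $i\ge i_0$, let $b_i=2P_iMq_i$, where the integer $P_i$ is chosen so that
$$N^{\theta^2s_i/p}\le b_i\le2N^{\theta^2s_i/p}.$$
Let $d_i=\lceil\log_N(4b_i)\rceil\le Cq_i$. Note that $q_{i-R}+\dots+q_i\ge(1-\theta^{-R-1})s_i$. So for small $\eta$ and large $i$,
$$N^{\sum_{j\le i+1}(q_j+2)}\le b_i^{\,p},\qquad b_iN^{-(q_{i-R}+\dots+q_i)}\le N^{-2\eta q_i},\qquad N^{\eta q_{i+R}}\le2^{q_i/8},\tag{4.1}$$
where the first sum starts at $j=0$.

**Types.** There is one root type, of rank $i_0$. A type $\tau$ of rank $\iota$ has a child $(\tau,i,r,v)$ of rank $i+R'$ for every
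$$i\ge\iota,\qquad1\le r\le2P_i,\qquad1\le v\le N^{d_i}.$$
Let $n_i$ be the number of types of rank at most $i$. If $n_j\le N^{q_j}$ for $j\le i$, then
$$n_{i+R'}\le1+\sum_{i_0\le j\le i}n_jb_jN^{d_j}\le N^{C_0q_i},$$
where $C_0$ depends only on $\theta$ and satisfies $C_0q_i>d_i$. Choose $R'$ with $C_0q_i\le\eta q_{i+R'}$ for all $i$. By induction, $n_i\le N^{\eta q_i}$.

**Marks.** Fix $a\ge2$ with $N^{-a}<1/n$. For a type $\tau$ of rank $\iota$ and $i\ge\iota-R$, define the *mark*
$$\mathsf m_{\tau,i}=0^a\,1^i\,0\;1u_1\,1u_2\cdots1u_{\lceil q_i/8\rceil}\;1\cdots1,$$
a word of length $q_i$. Here $u_1u_2\cdots$ is a binary label that distinguishes $\tau$ from the other types of rank at most $i+R$. There are enough labels by (4.1).

A mark ends in $1$ and contains $00$ only in its initial string of zeros, and no mark is a prefix of another. Hence *distinct occurrences of marks never overlap*.

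Call a word of length $\ell$ *sparse* if the marks inside it cover at most $\delta\ell$ positions. The sum $\chi_0=\sum_{\mathsf m}2^{-|\mathsf m|/2}$ over all marks tends to $0$ as $i_0\to\infty$. Summing over families of disjoint marks gives
$$|\{x:\ x|_\ell\text{ is not sparse}\}|\le2^{-\delta\ell/2}(1+\chi_0)^\ell\le2^{-\delta\ell/4}.\tag{4.2}$$
Similarly, the marks of a sparse word can be named and placed in at most $2^{\delta\ell}(1+\chi_0)^\ell\le4^{\delta\ell}$ ways.

**Runs and stages.** The *template* of a type $\tau$ of rank $\iota$ is
$$\mathsf m_{\tau,\iota-R}\cdots\mathsf m_{\tau,\iota}\;B_\iota\;\mathsf m_{\tau,\iota+1}\;B_{\iota+1}\;\mathsf m_{\tau,\iota+2}\cdots,$$
where the *block* $B_i$ consists of $b_i$ unspecified digits. We use the following terms.

- A *run* $(\tau,o)$, with $o\in\mathbb Z$, is this template laid on the positions $o+1,o+2,\dots$. An occurrence of a mark belongs to exactly one run.
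- A run has a *stage* $S=(\tau,i,o)$ for each $i\ge\iota$. The block of the stage is $B_i$.
- The *window* of $S$ extends from the start of $\mathsf m_{\tau,i-R}$ to the end of $B_i$. We write $w_i$ and $e_i$ for the numbers of template positions before the window and before $B_i$.
- In a given digit sequence, $S$ is *signalled* if the $R+1$ marks of its window occur in their places. Its *context* consists of the digits in those blocks of its window that precede $B_i$.

### 4.2 The staircases

Let $\Phi(t)$ be the number of signalled stages whose block contains the position $t$. For a two-sided sequence of independent uniform digits, $\Phi$ is stationary. By (4.1),
$$\mathbb E\Phi(t)\le\zeta:=\sum_{i\ge i_0}N^{-\eta q_i},$$
and $\zeta\to0$ as $i_0\to\infty$.

Given a stage $S$, let $\Phi_S(t)$ count only those stages that belong to other runs and whose windows start no earlier than that of $S$. It depends only on the digits from the start of the window of $S$ up to position $t-1$. Call $S$ *crowded* if
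$$\sum_{t\in J}\Phi_S(t)>\varepsilon\,\#J$$
for some initial segment $J$ of its block.

Fix $\tau$. Let $\mathbb P_\tau$ be the law obtained by writing all marks of the run $(\tau,0)$ over independent uniform digits. This creates no mark of another run, because marks do not overlap. The maximal ergodic inequality therefore gives
$$\mathbb P_\tau(\text{stage }i\text{ is crowded})\le\zeta/\varepsilon\le\vartheta^{R+2},\qquad\vartheta:=\frac1{2R+2},$$
for large $i_0$. This event depends only on the blocks with indices from $i-R$ to $i$.

Call the blocks up to index $j$ *safe* if
$$\mathbb P_\tau(\text{stage }i\text{ is crowded}\mid\text{blocks up to }j)\le\vartheta^{\,i-j+1}\qquad(\max(j,\iota)\le i\le j+R).$$
The empty history, $j=\iota-1$, is safe. Safety depends only on the blocks with indices from $j-R$ to $j$, and it implies that stage $j$ is not crowded. The displayed inequality holds automatically for $i=j+R+1$, by independence. So by Markov's inequality, at least half of the choices of $B_{j+1}$ keep a safe history safe.

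Call a context of stage $i$ *admissible* if at least half of the choices of $B_i$ are safe after it. For each admissible context, choose a set $\mathcal K$ of safe blocks by the following lemma, with $b=b_i$ and $d=d_i$.

**Lemma 4.1.** *Let $2\le d\le b$ and $N^d\ge4b$. Any set containing at least half of the words of length $b$ has a subset $\mathcal K$ of size $N^{b-2}$ with the following property: for every word $u$ with $|u|\le b$, the number of elements of $\mathcal K$ beginning with $u$ is an integer multiple of $N^{b-|u|-d}$.*

*Proof.* Start with each word as a separate bundle. For $k=b-d-1,\dots,0$, merge bundles with a common prefix of length $k$ in groups of $N$, and discard the leftovers. The new bundles have size $N^{b-k-d}$. Each step discards at most $N^{b-d}$ words, so at least $N^b/4\ge N^{b-2}$ words remain. Keep $N^{d-2}$ of the final bundles. ∎

Generate a random point of $[0,1]$ by writing the marks of $(\tau,0)$ and choosing each block uniformly from the set $\mathcal K$ of its context. By induction, all these contexts are admissible. Let $\sigma_\tau$ be the law of this point, and let $h_\tau$ be its distribution function.

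A cell of depth $k$ ending within $\mathsf m_{\tau,i}$ or $B_i$ has mass at most $N^{-k}N^{\sum_{j\le i}(q_j+2)}$. If $i>\iota$, then $k\ge b_{i-1}$, so this is at most $k^pN^{-k}$ by (4.1). Hence
$$[h_\tau]_p\le N^{Cq_\iota}.\tag{4.3}$$

### 4.3 The target function

Consider the stage $(\tau,i,0)$. Cut its block into *phases* $r=0,\dots,2P_i-1$, each of length $Mq_i$, and put $k_r=e_i+rMq_i$. Every cell of depth $e_i$ has $\sigma_\tau$-mass $0$ or $\pi_i:=\prod_{\iota\le j<i}N^{2-b_j}$.

Suppose that the stage is signalled in $x$ and has admissible context. For $0\le r\le2P_i$, let $u$ consist of the first $rMq_i$ digits of $x$ in the block, and put
$$V_r(x)=\pi_i\frac{\#\{B\in\mathcal K:\ B|_{|u|}=u\}}{\#\mathcal K},\qquad U_r(x)=\pi_i\frac{\#\{B\in\mathcal K:\ B|_{|u|}<u\}}{\#\mathcal K},$$
where the order is lexicographic. For all other $x$, put $U_r=V_r=0$. By Lemma 4.1,
$$V_r(x)=v\,\pi_iN^{2-rMq_i-d_i}\le N^{Cq_i-k_r},\qquad v=v_r(x)\in\{0,\dots,N^{d_i}\}.\tag{4.4}$$
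Moreover, $U_{r+1}-U_r$ lies in $[0,V_r]$. It takes values in a set of at most $N^{Mq_i+d_i}+1$ numbers, which depends only on $(\tau,i,r)$.

Give the root a small amplitude $A_\tau>0$, and define the other amplitudes by
$$A_{(\tau,i,r,v)}=(-1)^{r+1}\alpha^{-k_r}A_\tau\,v\,\pi_iN^{2-rMq_i-d_i}.$$
Put
$$\tilde h_r(x)=U_r(x)+V_r(x)\,h_{(\tau,i,r,v_r(x))}(T^{k_r}x),\qquad\Psi_{\tau,i}=A_\tau\sum_{r=1}^{2P_i}(-1)^{r+1}\tilde h_r,\tag{4.5}$$
where the second term of $\tilde h_r$ is omitted if $V_r(x)=0$.

On a cell of depth $e_i$, either all the $\tilde h_r$ vanish, or all of them increase continuously from $0$ to $\pi_i$. So $\Psi_{\tau,i}$ is continuous and vanishes at the endpoints of these cells. It does not depend on the first $w_i$ digits. We may therefore define
$$\alpha^{w_i}\psi_{\tau,i}(T^{w_i}x)=\Psi_{\tau,i}(x),\qquad f=\sum_{\tau,i}\psi_{\tau,i}.$$

**Lemma 4.2.** *For suitable parameters, $f$ is a nonzero element of $\Lambda_p$ supported in $I_{0^a1}$.*

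*Proof.* Each $\tilde h_r$ increases by at most $N^{Cq_i-k}$ on a cell of depth $k\in[e_i,k_r]$. On deeper cells its increments are controlled by (4.3) and (4.4). There are at most $N^{Cq_i}$ terms in (4.5), so
$$[\psi_{\tau,i}]_p\le N^{Cq_i}|A_\tau|(N\alpha)^{-w_i}.$$
Let $C_1$ exceed by $2$ both this constant $C$ and the one in (4.4). We claim that
$$|A_\tau|(N\alpha)^{-w_i}\le N^{-C_1q_i}\qquad(i\ge\iota).\tag{4.6}$$

By (4.4), a child $(\tau,i,r,v)$ has amplitude at most $|A_\tau|N^{Cq_i}(N\alpha)^{-Mq_i}$ in absolute value. Take $M$ large and the root amplitude small. Induction then gives $|A_\tau|\le N^{-C_1q_{\iota+R}}$ for every type of rank $\iota$. This proves (4.6) for $i\le\iota+R$. For larger $i$ we have $w_i\ge b_{i-R-1}$, which is exponentially large in $q_i$, so (4.6) holds when $i_0$ is large.

It follows that $\sum[\psi_{\tau,i}]_p\le\sum_in_iN^{-2q_i}<\infty$. Each $\psi_{\tau,i}$ is supported in the cell of $\mathsf m_{\tau,i-R}$. These cells lie in $I_{0^a1}$ and do not overlap.

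It remains to show that $\Psi_{\tau,i}\ne0$ for the root $\tau$ and $i=i_0$. Work in the depth-$e_i$ cell carrying $\sigma_\tau$. At the endpoints of cells of depth $k_2$, we have $\tilde h_r=h_\tau$ for all $r\ge2$, and hence $\Psi_{\tau,i}=A_\tau(\tilde h_1-h_\tau)$. Take a cell of depth $k_1$ with $V_1>0$. The function $\tilde h_1$ makes its whole increase $V_1\ge N^{2-Mq_i-d_i}$ on the subcell given by the first $R+1$ marks of the child. This subcell has depth between $k_1+q_{i+R'}$ and $k_2$. On it, $h_\tau$ increases by at most $N^{2-Mq_i-q_{i+R'}}<V_1$. ∎

### 4.4 The dimension drop

**Theorem 4.1.** *Let $N\ge2$, $1/N<\alpha<1$, $p>1$, $n\ge1$ and $\varepsilon_0>0$. There is $f\in\Lambda_p$ such that, for every activation $\rho$, the function $g=f_n^\alpha$ equals $\sum_{t\ge0}\alpha^tf\circ T^t$ and has the following properties:*

*(i) $\dim_BG(g)=2+\log_N\alpha$;*

*(ii) $\dim_HG(g,E)\le1+\varepsilon_0$ for a Borel set $E$ with $|E|=1$;*

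*(iii) if $\alpha<N^{-1/2}$, then $\dim_HG(g)<2+\log_N\alpha$.*

*Proof.* Take $f$ from Lemma 4.2. It vanishes at all nodes $k/n$, so $S_{n,\rho}f=0$ and $g$ is the stated series. The function $g$ is nonconstant, since $f=g-\alpha g\circ T$ is nonconstant. Also $g\circ L_1=\alpha g$. Lemma 2.1 now gives (i).

*Step 1: cancellation.* Fix $x\in[0,1)$, and consider the stages $S=(\tau,i,o)$ whose windows lie in the positive positions. Let $U_{S,r}$ and $V_{S,r}$ denote $U_r$ and $V_r$ evaluated on the digits in the window of $S$. Attach to phase $r$ of $S$ the numbers
$$c_{S,r}=\alpha^oA_\tau(U_{S,r+1}-U_{S,r}),\qquad c'_{S,r}=\alpha^oA_\tau V_{S,r+1}.$$
This phase is preceded by $t=o+k_r$ digits of $x$. By (4.4) and (4.6), both numbers are at most $\alpha^tN^{-2q_i}(N\alpha)^{-r}$ in absolute value. So all sums below converge absolutely, and the phases with $t\ge\ell$ contribute $O(\alpha^\ell)$ in total.

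By (4.5) and the definition of the amplitudes,
$$g(x)=-\sum_S\sum_{r\text{ odd}}c_{S,r}+\sum_{(\tau',o')\in\mathcal C(x)}\alpha^{o'}A_{\tau'}h_{\tau'}(T^{o'}x),$$
where $\mathcal C(x)$ is a set of runs with $o'>0$. No run is repeated, because $(\tau',o')$ determines the stage and the index $r$ that produced it.

Expand each $h_{\tau'}(T^{o'}x)$ as a telescoping sum over the left endpoints of the cells containing $T^{o'}x$. The initial marks contribute $0$ or $1$. After multiplication by $\alpha^{o'}A_{\tau'}$, this is $0$ or $\pm c'_{S,r}$ for a phase of the parent stage.

Next consider a stage $S$ of the run $(\tau',o')$. If the cell reached just before its block has positive $\sigma_{\tau'}$-mass, the block contributes $\sum_rc_{S,r}$, and the following mark contributes $0$ or $c'_{S,2P_i-1}$. Otherwise the block and that mark contribute nothing. In the first case, the odd terms cancel against the first sum. Thus
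$$g(x)=\sum_S\Big(\Sigma_S+\sum_r\chi_{S,r}c'_{S,r}\Big),\qquad\Sigma_S=\sum_{r\text{ even}}c_{S,r}\ \text{ or }\ -\sum_{r\text{ odd}}c_{S,r},\tag{4.7}$$
with $\chi_{S,r}\in\{0,\pm1\}$.

*Step 2: stages hardly overlap.* Call phase $r$ of $S$ *live* if $V_{S,r}>0$. The live phases of a stage form an initial segment, and the other phases contribute nothing to (4.7).

Let $x|_\ell$ be sparse, and let $\mathcal S$ be the set of stages with a live phase preceded by fewer than $\ell$ digits. The last marks of these stages are distinct occurrences inside $x|_\ell$, so
$$\sum_{S\in\mathcal S}q_i\le\delta\ell .$$
For $S\in\mathcal S$, let $r_S$ be its last such phase. Let $J_S\subset[1,\ell]$ be the union of the phases before $r_S$.

The digits on $J_S$ extend to a safe block, so $\sum_{t\in J_S}\Phi_S(t)\le\varepsilon\#J_S$. If a position lies in several sets $J_S$, their stages belong to different runs. The stage with the earliest window then counts all the others in its $\Phi_S$. Hence the total excess multiplicity of the sets $J_S$ is at most $\varepsilon\sum_S\#J_S$. With $k=\lceil\mu\ell\rceil$ and $\varepsilon\le1/2$, this gives
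$$\sum_S\#J_S\le2\ell,\qquad Y:=\sum_S\#\big(J_S\cap(k,\ell]\big)\le\ell-k+2\varepsilon\ell.\tag{4.8}$$

*Step 3: counting values.* Given $x|_k$, the following data determine $g(x)$ up to $O(\alpha^\ell)=O(N^{-k})$. Costs are logarithms to base $N$ of the number of possibilities.

- The marks in $x|_\ell$, the set $\mathcal S$, and for each $S\in\mathcal S$ the number $r_S$ and the parity in (4.7). These cost at most $C\delta\ell$, and they determine $Y$.
- The terms $\chi_{S,r}c'_{S,r}$ with $r\le r_S$. Each costs at most $Cq_i$, for a total of at most $C(1/M+\delta)\ell$.
- The terms $c_{S,r}$ of the selected parity, with $r\le r_S$, whose phases are not contained in $[1,k]$. The other terms are determined by $x|_k$. A stage has at most $\#(J_S\cap(k,\ell])/(2Mq_i)+2$ such terms, and each costs at most $(M+C)q_i$.

The total cost is at most
$$\tfrac12Y+C(1/M+M\delta)\ell.\tag{4.9}$$

Let $\varepsilon_1>0$. Choose $M$ large, and then $\varepsilon$ and $\delta$ small. By (4.8) and (4.9), the graph over the sparse words is covered by $O(N^{k+(\ell-k)/2+\varepsilon_1k})$ squares of side $N^{-k}$. By (4.2) and Lemma 2.1, the rest is covered by $O(2^{-\delta\ell/4}N^{D\ell})$ squares of side $N^{-\ell}$. Letting $\ell\to\infty$, we obtain
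$$\dim_HG(g)\le\max\Big\{1+\frac{1-\mu}{2\mu}+\varepsilon_1,\ D-\frac\delta4\log_N2\Big\}.$$
If $\mu>1/2$ and $\varepsilon_1$ is small, this is less than $D=2-\mu$. This proves (iii).

Finally, for almost every $x$ and all large $\ell$, the word $x|_\ell$ is sparse by (4.2), and $Y\le\sum_{t\le\ell}\Phi(t)\le2\zeta\ell$ by the ergodic theorem. For suitable parameters, (4.9) is then at most $\varepsilon_0k$. So a set of full measure is a countable union of Borel sets over which the graph has upper box dimension at most $1+\varepsilon_0$. This proves (ii). ∎

## 5 Fractal interpolation functions from discrete values

In the discrete scheme of [6], the regularity of the $\wp_i$ is that of the activation. In this section we show that the activation alone can cause a dimension drop, and that equality of the scaling factors is essential in Theorem 3.2.

**Theorem 5.1.** *Let $\alpha_0,\dots,\alpha_{N-1}\in(1/N,1)$. There are $n$, a continuous target $f$ and a continuous $\rho\in\mathcal A(m)$ such that*
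$$\dim_HG(f_{n,N}^\alpha)<\dim_BG(f_{n,N}^\alpha)=1+\log_N\kappa .$$
*If the $\alpha_i$ are not all equal, $\rho$ can be chosen Lipschitz. If they are equal, $\rho$ can be chosen Hölder of any prescribed exponent below $1$, but it cannot be Lipschitz.*

*Proof.* The last assertion follows from Theorem 3.2 and (1.1).

*The activation.* Let $\nu$ be the Bernoulli measure with weights $\alpha_i/\kappa$. We choose a closed set $K$ of digit sequences and a probability measure $\sigma$ on it. Writing $K_j$ for the set of prefixes of length $j$ of elements of $K$, we require
$$\nu(K_j)\le Ce^{-cj}\quad\text{for some }c>0.\tag{5.1}$$

If the $\alpha_i$ are unequal, let $K$ consist of the sequences with $\nu(x|_j)\le e^{-cj}N^{-j}$ for all $j\ge j_0$. By Jensen's inequality and the law of large numbers, $K$ has positive Lebesgue measure for small $c$ and large $j_0$. Let $\sigma$ be normalized Lebesgue measure on $K$.

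If the $\alpha_i$ are equal, fix a word of large length $j_0$. Let $K$ consist of all concatenations of the other words of that length, and let $\sigma$ be the uniform product measure on $K$.

Let $\varrho$ be the distribution function of $\sigma$. It is Lipschitz in the first case. In the second case it is Hölder with exponent as close to $1$ as we wish. In both cases the hypotheses of the first part of Lemma 2.1 can thus be met. Decreasing $c$, we may assume $\alpha_i/\kappa\le e^{-c}$ for all $i$.

*The data.* Let $n=N^a$ with $a\ge2$. Let $f(1/n)=1$, and let $f$ vanish at all other nodes $k/n$. Then $S_{N,\rho}f=0$. By (1.1), $B=S_{n,\rho}f$ is a copy of $\varrho$ on $I_{0^a}$, a copy of $1-\varrho$ on $I_{0^{a-1}1}$, and zero elsewhere. For $g=f_{n,N}^\alpha$,
$$g\circ L_i=\alpha_i(g-B),\qquad g(x)=-\sum_{t\ge1}\alpha_{x|_t}B(T^tx).$$
Since $B$ vanishes on $I_1$, we have $F_{1^k}=g-B$ for all $k\ge1$. This function is not zero, since otherwise $g$, and then $B$, would vanish. Lemma 2.1 gives the box dimension.

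*The covering.* An *episode* in a word is an interval of positions carrying $0^au$ or $0^{a-1}1u$, where $u\in K_j$ for some $j\ge0$. In this proof, call a word of length $\ell$ sparse if its episodes cover at most $\delta\ell$ positions.

Any finite family of intervals has a disjoint subfamily covering at least half of its union. Hence, by (5.1), the words that are not sparse have $\nu$-measure at most
$$e^{-c\delta\ell/4}\Big(1+2C\sum_{j\ge0}e^{-c(a+j)/2}\Big)^\ell\le e^{-c\delta\ell/8},$$
provided $a$ is large in terms of $\delta$. By Lemma 2.1, the graph over these words is covered by $O\big((N\kappa)^\ell e^{-c\delta\ell/8}\big)$ squares of side $N^{-\ell}$.

For a sparse word $w$, let $U\subset[1,\ell]$ consist of its episodes, the position following each episode, and the last $a$ positions. Then $\#U\le2\delta\ell+a$. The function $\varrho$ is constant on every cell whose word is not a prefix of an element of $K$. So $U$ and the digits on $U$ determine all the values $B(T^tL_w0)$.

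The weights $\alpha_{w|_t}$ of the nonzero terms are determined once we also know how often each digit occurs in each gap of $U$. There are at most $\binom{\ell+N\#U}{N\#U}$ possibilities for these counts. Thus for large $\ell$, the number $g(L_w0)$ takes at most $e^{\varepsilon(\delta)\ell}$ values on sparse words. Here $\varepsilon(\delta)$ does not depend on $a$ and tends to $0$ with $\delta$.

Put $k=\lfloor\ell\log_N(1/\max_i\alpha_i)\rfloor$. Then $\operatorname{osc}(g,I_w)=O(N^{-k})$, so the graph over the sparse words is covered by $O(N^ke^{\varepsilon(\delta)\ell})$ squares of side $N^{-k}$. For small $\delta$, both covers have exponents strictly below $1+\log_N\kappa$. Letting $\ell\to\infty$ completes the proof. ∎

## 6 Conclusion

The Hausdorff dimension of a neural network $\alpha$-fractal function is not determined by the scaling factors throughout the Hölder setting. With equal scaling factors and data of modulus $t\log^p(1/t)$, the dichotomy between regularity and full dimension holds for $p<1$ and fails for $p>1$. The same threshold applies to Weierstrass-type functions. With unequal scaling factors, even a monotone Lipschitz activation can separate Hausdorff dimension from box dimension.

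Two cases are not settled here. One is the endpoint $p=1$. The other is whether the whole graph can lose dimension when $p>1$ and $\alpha\ge N^{-1/2}$. In that range we obtain the loss over a set of full measure for data in $\Lambda_p$, and for the whole graph for Hölder data.

## References

[1] M. N. Akhtar, M. G. P. Prasad and M. A. Navascués. Box dimensions of $\alpha$-fractal functions. *Fractals*, 24:1650037, 2016.

[2] K. Barański, B. Bárány and J. Romanowska. On the dimension of the graph of the classical Weierstrass function. *Adv. Math.*, 265:32–59, 2014.

[3] B. Bárány, M. Hochman and A. Rapaport. Hausdorff dimension of planar self-affine sets and measures. *Invent. Math.*, 216:601–659, 2019.

[4] B. Bárány, M. Rams and K. Simon. Dimension of the repeller for a piecewise expanding affine map. arXiv:1803.03788.

[5] M. F. Barnsley. Fractal functions and interpolation. *Constr. Approx.*, 2:303–329, 1986.

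[6] A. A. Bhat, A. Khan and M. Mursaleen. Neural network operator-based fractal approximation: smoothness preservation and convergence analysis. arXiv:2505.06229.

[7] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1:19–42, 1973.

[8] M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.*, 180:773–822, 2014.

[9] M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. *Ann. of Math.*, 175:1001–1059, 2012.

[10] T.-Y. Hu and K.-S. Lau. Fractal dimensions and singularities of the Weierstrass type functions. *Trans. Amer. Math. Soc.*, 335:649–665, 1993.

[11] J. Li, W. Pan, Y. Tong and D. Xu. Dimensions of surface repellers and attractors of non-linear planar IFSs. arXiv:2608.30744.

[12] P. Liu. Hausdorff dimension of graphs of Weierstrass-type functions. arXiv:2612.15169.

[13] C. McMullen. The Hausdorff dimension of general Sierpiński carpets. *Nagoya Math. J.*, 96:1–9, 1984.

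[14] M. A. Navascués. Fractal trigonometric approximation. *Electron. Trans. Numer. Anal.*, 20:64–74, 2005.

[15] F. Przytycki and M. Urbański. On the Hausdorff dimension of some fractal sets. *Studia Math.*, 93:155–186, 1989.

[16] Y. Qian and D. Yu. Rates of approximation by neural network interpolation operators. *Appl. Math. Comput.*, 418:126781, 2022.

[17] H. Ren and W. Shen. A dichotomy for the Weierstrass-type functions. *Invent. Math.*, 226:1057–1100, 2021.

[18] W. Shen. Hausdorff dimension of the graphs of the classical Weierstrass functions. *Math. Z.*, 289:223–266, 2018.

[19] M. Wu. Projection theorems with countably many exceptions and applications to the exact overlaps conjecture. Preprint, 2025.
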